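\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\var}{{\rm Var}}
\newcommand{\F}{\mathbb{F}_{2}}
\newcommand{\R}{\mathbb{R}}
\title{Simulating Gaussian vectors and sums of independent vectors\\ with one addition per sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Monte Carlo estimation of \(E(g(X))\), where \(X\) is a \(d\)-dimensional Gaussian vector. For every covariance matrix, and every square-integrable \(g\) computable in \(O(d)\) time, we give an unbiased estimator that attains variance \(\epsilon^{2}\) in \(O(d^{3}+d\,\var(g(X))/\epsilon^{2})\) time. Standard Monte Carlo can thus be accelerated by a factor of order \(d\) without eigenvalue decay or smoothness. We then determine the optimal constant. For any fixed \(\delta>0\), exactly distributed samples can be generated, in batches of size polynomial in \(d\), with \(1+\delta\) vector operations per sample and at most \(1+\delta\) times the variance of independent sampling. This extends to sums of independent non-Gaussian vectors, and to sums in any commutative semigroup. When only additions are allowed, the degree of the polynomial is optimal up to a constant factor.
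\end{abstract}
Keywords: Gaussian vectors, Monte Carlo simulation, randomized dimension reduction, orthogonal arrays, additive complexity

\section{Introduction}
Expectations of the form \(\mu=E(g(AU))\), where \(A\) is a matrix and \(U\) has \(d\) independent components, arise in derivative pricing \citep{glasserman}, statistics and uncertainty quantification \citep{dkls}. The main example is that of a Gaussian vector \(X\sim N(0,M)\), for which \(U\sim N(0,I_{d})\) and \(A\) is a \(d\times d\) matrix, computable in \(O(d^{3})\) time, such that
\begin{equation}\label{eq:aat}
AA^{T}=M.
\end{equation}
Evaluating \(g\) often takes \(O(d)\) time, whereas the product \(AU\) takes order \(d^{2}\). With \(\Sigma:=\var(g(X))\), standard Monte Carlo therefore needs \(\Theta(d^{3}+d^{2}\Sigma/\epsilon^{2})\) time to attain variance \(\epsilon^{2}\).

Known methods that save a factor of order \(d\) rely on structure in the problem. \citet{k23} applies randomized dimension reduction (RDR), introduced in \citet{k20}, to the principal components of \(X\). His bounds give such a factor when \(g\) satisfies a Lipschitz-type condition and the \(i\)-th eigenvalue of \(M\) decays like \(i^{\gamma}\), with \(\gamma<-2\). Reduced lattices and digital nets \citep{dehkl,ak} also assume that the variables have decreasing importance. The Markov chain methods of \citet{k19,k22} avoid factoring \(M\), and are analysed under Lipschitz-type conditions.

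Methods that apply to every \(A\) have a superlinear cost per sample. Fast rectangular matrix multiplication achieves any exponent larger than \(1\) on long enough batches \citep{lr}. The fast Fourier transform multiplies \(A\) by \(n\) deterministic lattice points in \(O(d\log n)\) time per point \citep{dkls}. Toeplitz Monte Carlo \citep{dgm} is unbiased and takes \(O(d\log d)\) time per sample, but can multiply the variance by a factor of order \(d\). Kac's walk yields matrices with near-linear multiplication time, in which a few given columns are close in Wasserstein distance to those of a uniform rotation \citep{psv}.

This paper shows that neither the structural assumptions nor the superlinear cost are needed. Call \(X^{(1)},\dots,X^{(n)}\) a \emph{batch} for \(X\) if each \(X^{(j)}\) has the law of \(X\). The average \(g_{n}\) of \(g\) over a batch is an unbiased estimator of \(E(g(X))\). We say that the batch has \emph{gain at most} \(\Gamma\) if
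\begin{equation*}
n\var(g_{n})\le\Gamma\,\var(g(X))
\end{equation*}
for every \(g\) such that \(g(X)\) is square-integrable. Independent sampling has gain \(1\). A \emph{vector operation} is a sum or difference of two vectors, or the product of a vector by a scalar.

Our results are as follows. Theorem~\ref{th:linear} generates, for any \(M\), about \(d^{2}\) samples of \(N(0,M)\) with gain close to \(1\) in \(O(d^{3})\) time. Hence \(O(d^{3}+d\Sigma/\epsilon^{2})\) time suffices for every \(g\) computable in \(O(d)\) time. Theorem~\ref{th:main} lowers the cost to \(1+\delta\) vector operations per sample, with gain at most \(1+\delta\), using batches of size \((2d/\delta)^{O(\log(2/\delta))}\). It also covers factors \(U_{i}\) that are discrete or have an almost everywhere continuous density, and discrete summands in any commutative semigroup. Section~\ref{se:lower} shows that, for laws without atoms, cost per sample times gain is at least \(1\). It also shows that the exponent \(\log(1/\delta)\) is necessary for algorithms that use additions only, and that commutativity cannot be dropped.

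RDR reuses the contribution of the unimportant variables. We reuse the contributions of all variables. They are scattered at random over the leaves of a tree, and the partial sum at a node of depth \(t\) is calculated only \(n/R^{t}\) times, for a constant \(R\). The total work is then dominated by the additions at the root. An interaction among many variables is barely affected, because these variables are unlikely to fall in the same subtree. Interactions among few variables are cancelled by an orthogonal array. A continuous variable is first split into several independent pieces, so that its rapidly oscillating functions become interactions among many variables.

Several ingredients are classical: randomized orthogonal arrays and gain coefficients \citep{o92,o97}, the greedy construction of codes \citep{var}, and randomly rotated spherical rules \citep{gm}. Recombining stored samples appears in \citet{wal} and \citet{kcj}. Layers of geometrically decreasing size underlie linear-time codes \citep{spi} and generators with limited independence \citep{cp}. Linear-size hash functions with limited independence are also known \citep{ikos,bir}. These codes, generators and hash functions work over finite fields, and do not speed up products with a real matrix.

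Running times are counted in exact real arithmetic. Operations on indices, draws from a given discrete or one-dimensional law, and evaluations of elementary functions or of the normal quantile function take unit time. We have not optimized constants, and the batches in Theorem~\ref{th:main} are too large for practical use.

\section{Reminder on RDR}
Let \(f(z):=g(Az)\), where \(A\) satisfies \eqref{eq:aat}, and let \(N_{1},N_{2},\dots\) be independent and identically distributed in \(\{1,\dots,d\}\). The GRDR algorithm of \citet{k23} starts from \(U\sim N(0,I_{d})\). At step \(k\), it redraws the first \(N_{k}\) components of \(U\) and updates \(AU\). It returns the average \(f_{n}\) of \(f\) over the first \(n=\lceil d/E(N_{1})\rceil\) values of \(U\), in \(O(d^{2})\) expected time. Let \(\lambda_{1}\ge\dots\ge\lambda_{d}>0\) be the eigenvalues of \(M\). For \(\kappa\)-Lipschitz \(g\), \citet{k23} chooses \(A\) and the law of \(N_{1}\) so that
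\begin{equation*}
\var(f_{n})\le\frac{2\kappa^{2}}{d}\Bigl(\sum_{i=1}^{d}\sqrt{\lambda_{i}}\Bigr)^{2}.
\end{equation*}
The dependence on the spectrum is inherent in the method. When \(M\) is well conditioned, a whole run can be worth only a constant number of independent samples.

\begin{proposition}
If \(g(x)=\|x\|^{2}\), then GRDR has \(\var(f_{n})\ge(\lambda_{d}/\lambda_{1})^{2}\Sigma/2\), for every \(A\) satisfying \eqref{eq:aat} and every law of \(N_{1}\).
\end{proposition}
\begin{proof}
Let \(\nu_{i}\) be the number of draws of the \(i\)-th component. Then \(E(\sum_{i}\nu_{i})=d+(n-1)E(N_{1})\le2d\). Given the \(N_{k}\)'s, \(f_{n}\) is a quadratic form in independent standard Gaussian variables. The squares of the \(\nu_{i}\) values of \(U_{i}\) have coefficients that sum to \((A^{T}A)_{ii}\ge\lambda_{d}\), and are uncorrelated with the cross terms. The conditional variance is thus at least \(\sum_{i}2\lambda_{d}^{2}/\nu_{i}\ge2\lambda_{d}^{2}d^{2}/\sum_{i}\nu_{i}\). By Jensen's inequality, \(\var(f_{n})\ge d\lambda_{d}^{2}\). Finally, \(\Sigma=2\sum_{i}\lambda_{i}^{2}\le2d\lambda_{1}^{2}\).
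\end{proof}

\section{A tree RDR algorithm}\label{se:tree}
Let \(G\) be a commutative semigroup with measurable addition and a zero, adjoined if necessary. This section builds a batch for
\begin{equation}\label{eq:sum}
X=h_{1}(Z_{1})+\dots+h_{D}(Z_{D}),
\end{equation}
where \(Z\) is uniform on \([0,1)^{D}\) and the \(h_{l}:[0,1)\to G\) are measurable. An addition in \(G\), or an evaluation of some \(h_{l}\), counts as one vector operation. In our applications, such an evaluation is a table lookup or the product of a fixed vector by a scalar.

\subsection{The algorithm description}
The parameters are integers \(K\ge2\), \(L\ge1\), \(s\ge3\), and powers of two \(R\), \(q=2^{b}\ge2\) and \(n=2^{m}\), such that
\begin{equation}\label{eq:param}
K<R<K^{s-1}\quad\text{and}\quad\beta:=\frac{q(Dq)^{s-2}R^{L}}{n}\le\frac12.
\end{equation}
Samples are indexed by \(J:=\F^{m}\). For a subspace \(H\) of \(J\), let \(H^{\perp}\) be the space of row vectors \(y\) such that \(yu=0\) for all \(u\in H\). It has \(n/|H|\) elements.

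Consider the complete \(K\)-ary tree of depth \(L\). Algorithm~\ref{alg:tree} attaches a subspace \(H_{v}\) of size \(R^{t}\) to each node \(v\) of depth \(t\). It also attaches a leaf \(v_{l}\) and a \(b\times m\) binary matrix \(P_{l}\) to each \(l\in\{1,\dots,D\}\). We call these objects the \emph{design}. Given \(P_{1},\dots,P_{l-1}\), let \(\mathcal{F}_{l}\) be the set of sums of at most \(s-2\) vectors of the form \(k^{T}P_{i}\), with \(k\in\F^{b}\) and \(i<l\). The empty sum is included. The matrix \(P_{l}\) is \emph{admissible} if \(k^{T}P_{l}\notin\mathcal{F}_{l}\) for every nonzero \(k\in\F^{b}\).

The sample of index \(j\in J\) is obtained by evaluating \eqref{eq:sum} at the point \(Z^{(j)}\) with components
\begin{equation}\label{eq:Z}
Z^{(j)}_{l}:=\frac{[P_{l}j+e_{l}]+W_{l,\,j+H_{v_{l}}}}{q}.
\end{equation}
Here \([x]\in\{0,\dots,q-1\}\) is the integer whose binary digits are \(x\in\F^{b}\), and the variables \(e_{l}\) and \(W_{l,C}\) are drawn by the algorithm. Every draw uses fresh randomness.

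\begin{algorithm}[ht]
\caption{The algorithm TRDR}\label{alg:tree}
\begin{algorithmic}[1]
\State \(H_{\rm root}\gets\{0\}\)
\For{each node \(v\) with a parent \(w\), by increasing depth}
\State Draw \(H_{v}\) uniformly among the subspaces of size \(R|H_{w}|\) that contain \(H_{w}\)
\EndFor
\For{\(l\gets1,D\)}
\State Draw a leaf \(v_{l}\) uniformly
\State Draw \(P_{l}\) with independent rows uniform in \(H_{v_{l}}^{\perp}\), repeating until it is admissible
\EndFor
\State For each \(l\), draw \(e_{l}\) uniformly in \(\F^{b}\)
\State For each \(l\) and each coset \(C\) of \(H_{v_{l}}\), draw \(W_{l,C}\) uniformly in \([0,1)\)
\For{each node \(v\), by decreasing depth, and one \(j\) in each coset of \(H_{v}\)}
\State If \(v\) is a leaf, \(S_{v}(j)\gets\sum_{l:v_{l}=v}h_{l}(Z_{l}^{(j)})\)
\State Otherwise, \(S_{v}(j)\gets\) the sum of \(S_{w}(j)\) over the children \(w\) of \(v\)
\EndFor
\State \Return \(X^{(j)}\gets S_{\rm root}(j)\) for \(j\in J\)
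\end{algorithmic}
\end{algorithm}

We have \(|\mathcal{F}_{l}|\le(Dq)^{s-2}\). In each attempt to draw \(P_{l}\), the vector \(k^{T}P_{l}\) is uniform on \(n/R^{L}\) elements for \(k\ne0\). Hence an attempt fails with probability at most \(\beta\), whatever the earlier draws.

As \(P_{l}\) vanishes on \(H_{v_{l}}\), the variable \(Z_{l}^{(j)}\) depends on \(j\) only through the coset \(j+H_{v_{l}}\). The subspaces grow along each branch. So the sum \(S_{v}(j)\) of the terms attached below \(v\) depends only on \(j+H_{v}\), and one table entry per coset is enough. By commutativity, \(X^{(j)}=\sum_{l}h_{l}(Z_{l}^{(j)})\). Given the design, each \(Z^{(j)}\) is uniform on \([0,1)^{D}\). Thus the output is a batch for \(X\).

We now bound the running time. The tables at depth \(t\) have \(n(K/R)^{t}\) entries in all, and each \(h_{l}\) is evaluated \(n/R^{L}\) times. The number of vector operations is therefore at most
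\begin{equation}\label{eq:cost}
\frac{(K-1)n}{1-K/R}+\frac{2Dn}{R^{L}},
\end{equation}
where the first term accounts for the internal nodes and the second for the leaves. Index the table at \(v\) by linear coordinates on \(J/H_{v}\). The indices needed in the children, and the vectors \(P_{l}j\) needed at a leaf, are linear functions of these coordinates. If the table is scanned in Gray code order, each of them is updated by one exclusive-or. Finally, by Gaussian elimination and by sorting the sets \(\mathcal{F}_{l}\), the design and these linear functions are found in expected time
\begin{equation}\label{eq:setup}
O\bigl((K^{L}+(Dq)^{s-1})m^{3}\bigr).
\end{equation}

\subsection{An explicit bound on \(\var(f_{n})\)}
Let \(f\in L^{2}([0,1)^{D})\), and let \(f_{n}\) be the average of \(f(Z^{(j)})\) over \(j\in J\). Call the \(q\) intervals \([i/q,(i+1)/q)\) \emph{strata}. For \(k\in\F^{b}\), let \(\mathcal{E}_{k}\) be the span of the function equal to \((-1)^{k^{T}x}\) on the stratum of index \([x]\), for each \(x\in\F^{b}\). Let \(\mathcal{E}_{*}\) be the space of functions with mean zero on every stratum. These \(q+1\) spaces form an orthogonal decomposition of \(L^{2}([0,1))\), and \(\mathcal{E}_{0}\) consists of the constants.

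For \(\alpha\in(\F^{b}\cup\{*\})^{D}\), let \(f_{\alpha}\) be the projection of \(f\) on \(\mathcal{E}_{\alpha_{1}}\otimes\dots\otimes\mathcal{E}_{\alpha_{D}}\), and let \(|\alpha|\) be the number of indices \(l\) with \(\alpha_{l}\ne0\). Set
\begin{equation*}
\Sigma_{*}:=\sum_{|\alpha|<s,\ \alpha_{l}=*\text{ for some }l}\|f_{\alpha}\|^{2}.
\end{equation*}
Note that \(\Sigma_{*}=0\) if \(f\) depends on its arguments only through their strata. Lemma~\ref{le:intersection} shows that the subspaces of \(s\) random leaves have a small intersection, even though each has \(R^{L}\) elements.

\begin{lemma}\label{le:intersection}
Let \(w_{1},\dots,w_{s}\) be independent uniform leaves, independent of the subspaces. Then
\begin{equation*}
E(|H_{w_{1}}\cap\dots\cap H_{w_{s}}|)\le\frac{1}{1-RK^{1-s}}+\frac{R^{2L}}{n}.
\end{equation*}
\end{lemma}
\begin{proof}
Fix the leaves, and let \(w\) be their deepest common ancestor, of depth \(t\). If \(t=L\), the intersection has \(R^{t}\) elements. Otherwise two of the leaves, say \(v\) and \(v'\), lie below different children of \(w\). Given \(H_{w}\), the subspaces \(H_{v}\) and \(H_{v'}\) are independent. Their laws are invariant under the automorphisms of \(J\) that preserve \(H_{w}\), and these act transitively on \(J\setminus H_{w}\). So each \(u\notin H_{w}\) lies in \(H_{v}\) with probability \((R^{L}-R^{t})/(n-R^{t})\le R^{L}/n\), and likewise for \(H_{v'}\). Hence \(E(|H_{v}\cap H_{v'}|)\le R^{t}+R^{2L}/n\). The depth of \(w\) equals \(t\) with probability at most \(K^{-t(s-1)}\). Averaging over the leaves gives the result.
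\end{proof}

\begin{theorem}\label{th:variance}
Under \eqref{eq:param}, we have \(n\var(f_{n})\le\Gamma\,\var(f(Z))+R^{L}\Sigma_{*}\), where
\begin{equation}\label{eq:Gamma}
\Gamma:=(1-\beta)^{-s}\Bigl(\frac{1}{1-RK^{1-s}}+\frac{R^{2L}}{n}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Fix the design and \(j,u\in J\). The pairs \((Z_{l}^{(j)},Z_{l}^{(j+u)})\), \(1\le l\le D\), are then independent. Consider the operator that maps \(\phi\in L^{2}([0,1))\) to the function \(z\mapsto E(\phi(Z_{l}^{(j+u)})\mid Z_{l}^{(j)}=z)\). If \(u\in H_{v_{l}}\), it is the identity, and \(P_{l}u=0\). Otherwise, by \eqref{eq:Z}, the image of \(\phi\) is equal on stratum \([x]\) to the mean of \(\phi\) on stratum \([x+P_{l}u]\). In both cases, the operator multiplies \(\mathcal{E}_{k}\) by \((-1)^{k^{T}P_{l}u}\), and \(\mathcal{E}_{*}\) by \(1\{u\in H_{v_{l}}\}\). Denote these eigenvalues by \(\chi_{l}(k,u)\) and \(\chi_{l}(*,u)\). Taking tensor products, averaging over the design, and summing over \(j\) and \(u\) gives
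\begin{equation}\label{eq:gains}
n\var(f_{n})=\sum_{\alpha\ne0}\gamma_{\alpha}\|f_{\alpha}\|^{2},\quad\text{where}\quad\gamma_{\alpha}:=\sum_{u\in J}E\Bigl(\prod_{l=1}^{D}\chi_{l}(\alpha_{l},u)\Bigr).
\end{equation}
If \(\alpha_{l}=*\) for some \(l\), the product is at most \(1\{u\in H_{v_{l}}\}\), and so \(\gamma_{\alpha}\le R^{L}\).

Fix \(\alpha\neq0\). If \(\alpha_{l}\in\F^{b}\), let \(y_{l}:=\alpha_{l}^{T}P_{l}\). If \(\alpha_{l}=*\), let \(y_{l}\) be an auxiliary uniform element of \(H_{v_{l}}^{\perp}\), drawn in the same round as \(P_{l}\). Given the design, the \(y_{l}\)'s are independent and \((-1)^{y_{l}u}\) has mean \(\chi_{l}(\alpha_{l},u)\). Since \(\sum_{u}(-1)^{yu}=n1\{y=0\}\),
\begin{equation}\label{eq:collision}
\gamma_{\alpha}=n\Pr(y_{1}+\dots+y_{D}=0).
\end{equation}
Suppose that \(|\alpha|<s\) and that \(\alpha\) contains no \(*\). Let \(l\) be the last index with \(\alpha_{l}\ne0\). Then \(\sum_{i<l}y_{i}\in\mathcal{F}_{l}\) and \(y_{l}\notin\mathcal{F}_{l}\). Thus \(\gamma_{\alpha}=0\).

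Suppose now that \(|\alpha|\ge s\), and condition on all the subspaces. Let \(\pi\) be the law obtained by drawing a uniform leaf \(w\) and then a uniform element of \(H_{w}^{\perp}\). An attempt to draw \(P_{l}\) succeeds with probability at least \(1-\beta\), for every value of \(v_{l}\). So, if \(\alpha_{l}\ne0\), the law of \(y_{l}\) given rounds \(1,\dots,l-1\) is bounded pointwise by \(\pi/(1-\beta)\). Let \(l_{1}<\dots<l_{s}\) be the last \(s\) indices with \(\alpha_{l}\ne0\). Condition also on the rounds before \(l_{1}\), and let \(x:=\sum_{l<l_{1}}y_{l}\). By successive conditioning, the probability that \(y_{l_{1}}+\dots+y_{l_{s}}=x\) is at most
\begin{equation*}
(1-\beta)^{-s}\sum_{x_{1}+\dots+x_{s}=x}\pi(x_{1})\cdots\pi(x_{s}).
\end{equation*}
The sum is the probability that \(s\) independent draws from \(\pi\) add up to \(x\). Given their leaves \(w_{1},\dots,w_{s}\), the total of these draws is uniform on
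\begin{equation*}
H_{w_{1}}^{\perp}+\dots+H_{w_{s}}^{\perp}=(H_{w_{1}}\cap\dots\cap H_{w_{s}})^{\perp}.
\end{equation*}
It therefore equals \(x\) with probability at most \(|H_{w_{1}}\cap\dots\cap H_{w_{s}}|/n\). By \eqref{eq:collision} and Lemma~\ref{le:intersection}, \(\gamma_{\alpha}\le\Gamma\). Inserting the three bounds on \(\gamma_{\alpha}\) in \eqref{eq:gains} completes the proof.
\end{proof}

\section{Gaussian simulation in linear time}\label{se:linear}
\subsection{Combining TRDR and random rotations}
Let \(\sigma\) be uniform on \(\{-1,1\}^{d}\), let \(Q\) be a uniformly distributed \(d\times d\) orthogonal matrix, and let \(\rho\) be the norm of a standard Gaussian vector in \(\R^{d}\), all independent. Then \(\theta:=Q\sigma/\sqrt{d}\) is uniform on the unit sphere, and \(\rho A\theta\sim N(0,M)\). We will generate the signs by TRDR. The next lemma shows that many samples can share the same \(Q\).

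\begin{lemma}\label{le:cube}
If \(d\ge3\) and \(F(\theta)\) is square-integrable, then
\begin{equation*}
\var(E(F(\theta)\mid Q))\le120\,d^{-3}\,\var(F(\theta)).
\end{equation*}
\end{lemma}
\begin{proof}
Let \(F=\sum_{k}F_{k}\) be the expansion of \(F\) in spherical harmonics, and let \(p_{k}\) be the Legendre polynomial of degree \(k\) in dimension \(d\), with \(p_{k}(1)=1\). We use two standard identities \citep[Chapter 2]{ah}. For unit vectors \(x,x'\) and \(|t|\le1\),
\begin{equation*}
E(F(Qx)F(Qx'))=\sum_{k\ge0}\|F_{k}\|^{2}p_{k}(x^{T}x'),\qquad p_{k}(t)=E\bigl((t+{\rm i}\sqrt{1-t^{2}}\,Y)^{k}\bigr),
\end{equation*}
where \(Y\) is a coordinate of a uniform unit vector in \(\R^{d-1}\). By the first identity, the variance to be bounded equals \(\sum_{k\ge1}\|F_{k}\|^{2}E(p_{k}(T))\), where \(T\) is the average of \(d\) independent uniform signs.

By symmetry, \(E(p_{k}(T))=0\) for odd \(k\). Next,
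\begin{equation*}
p_{2}(t)=\frac{dt^{2}-1}{d-1},\qquad p_{4}(t)=\frac{(d+2)(d+4)t^{4}-6(d+2)t^{2}+3}{d^{2}-1}.
\end{equation*}
As \(E(T^{2})=1/d\) and \(E(T^{4})=(3d-2)/d^{3}\), we get \(E(p_{2}(T))=0\) and \(E(p_{4}(T))=4(d+4)/(d^{3}(d+1))\le7/d^{3}\). For \(k\ge6\), the second identity and the bound \(t^{2}+(1-t^{2})Y^{2}\le\min(1,t^{2}+Y^{2})\) give \(|p_{k}(t)|\le4t^{6}+4E(Y^{6})\). Both \(E(T^{6})\) and \(E(Y^{6})=15/((d^{2}-1)(d+3))\) are at most \(15/d^{3}\). Hence \(E(p_{k}(T))\le120/d^{3}\) for all \(k\ge1\).
\end{proof}

\begin{theorem}\label{th:linear}
For each \(\delta\in(0,1]\), there is an integer \(d_{0}\) with the following property. For \(d\ge d_{0}\) and any \(d\times d\) positive semi-definite matrix \(M\), a batch for \(N(0,M)\) of size \(N\in[d^{2},2d^{2}]\), with gain at most \(1+\delta\), can be generated from \(M\) in \(O(Nd/\delta)\) expected time. The constant behind the \(O\) notation is absolute. The working memory is \(d^{2}(\log d)^{O(\log(2/\delta))}\).
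\end{theorem}
\begin{proof}
Let \(K\) be the least power of two with \(K\ge2+4/\delta\). Set \(R=2K\), \(s=3\), \(q=2\) and \(D=d\). Let \(L\) be the least integer with \(2^{L}\ge2\log_{2}d\), and let \(n\) be the least power of two with \(n\ge dR^{2L}\). Since \(R^{L}\le(4\log_{2}d)^{\log_{2}R}\), we have \(n\le d^{2}\), and hence \(m\le2^{L}\), for large \(d\). Moreover, \(\beta\le4/R^{L}\) and \(R^{2L}/n\le1/d\). So \eqref{eq:param} holds and, as \(d\) grows, the number \(\Gamma\) in \eqref{eq:Gamma} tends to \(K/(K-2)\le1+\delta/2\).

Calculate \(A\), draw \(Q\) by orthonormalizing a Gaussian matrix, and calculate the columns \(a_{1},\dots,a_{d}\) of \(AQ/\sqrt{d}\). This takes \(O(d^{3})\) time. Let \(h_{l}(z)=a_{l}\) for \(z<1/2\), and \(h_{l}(z)=-a_{l}\) otherwise. Perform \(\lceil d^{2}/n\rceil\) independent runs of TRDR with this same \(Q\), and let \(N\) be the total number of outputs. The \(j\)-th output is \(A\theta^{(j)}\), where \(\theta^{(j)}=Q\sigma^{(j)}/\sqrt{d}\). The sign vectors \(\sigma^{(j)}\) are independent of \(Q\). By Theorem~\ref{th:variance} with \(\Sigma_{*}=0\), they form a batch for \(\sigma\) with gain at most \(\Gamma\). Return \(X^{(j)}=\rho_{j}A\theta^{(j)}\), where the \(\rho_{j}\)'s are independent copies of \(\rho\). Then \(X^{(j)}\sim N(0,M)\).

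Let \(F(x):=E(g(\rho Ax))\) and \(V:=\var(F(\theta))\le\Sigma\), and let \(\bar F\) be the average of the \(F(\theta^{(j)})\)'s. Conditioning on the \(\theta^{(j)}\)'s gives
\begin{equation*}
N\var(g_{N})=\Sigma-V+N\var(\bar F).
\end{equation*}
Conditioning on \(Q\) and using Lemma~\ref{le:cube} gives
\begin{equation*}
N\var(\bar F)\le\Gamma E(\var(F(\theta)\mid Q))+N\var(E(F(\theta)\mid Q))\le(\Gamma+240/d)V.
\end{equation*}
As \(\Gamma\ge1\), the gain is at most \(\Gamma+240/d\), which is at most \(1+\delta\) for large \(d\).

It remains to bound the cost of a run. By \eqref{eq:cost}, the internal nodes use at most \(2Kn\) vector operations. We fill the leaf tables by a faster method than direct summation. At a leaf \(v\),
\begin{equation*}
S_{v}(j)=\sum_{l:v_{l}=v}(-1)^{P_{l}j}(-1)^{e_{l}}a_{l},
\end{equation*}
and the functions \(j\mapsto(-1)^{P_{l}j}\) are distinct characters of \(J/H_{v}\). Thus \(S_{v}\) is the Walsh--Hadamard transform of an array of \(n/R^{L}\) vectors. Initializing the array and applying the fast transform takes at most \((m+1)n/R^{L}\) vector operations. The total over the \(K^{L}\) leaves is \((m+1)n/2^{L}\le2n\). The time \eqref{eq:setup} is \(O(d^{2}m^{3})=O(nd)\), and the radii take \(O(nd)\) time as well. A run therefore takes \(O(Knd)\) expected time and \(O(nd)\) memory.
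\end{proof}

\subsection{Standard Monte Carlo versus TRDR}
Take \(\delta=1\) in Theorem~\ref{th:linear}, and average \(g\) over \(\max(1,\lceil2\Sigma/(N\epsilon^{2})\rceil)\) independent batches. For the finitely many \(d<d_{0}\), use independent sampling. This proves the following.

\begin{corollary}\label{co:time}
Let \(X\sim N(0,M)\). If \(g(X)\) is square-integrable and \(g\) can be evaluated in \(O(d)\) time, then \(E(g(X))\) has an unbiased estimator with variance at most \(\epsilon^{2}\) and expected running time
\begin{equation*}
\tau_{TRDR}(\epsilon)=O\Bigl(d^{3}+\frac{\Sigma}{\epsilon^{2}}\,d\Bigr).
\end{equation*}
\end{corollary}

The improvement over standard Monte Carlo is of order \(d\) as soon as \(\Sigma/\epsilon^{2}\ge d^{2}\). It persists when each replication uses many random vectors, because the gain does not accumulate.

\begin{proposition}\label{pr:paths}
Take \(k\) independent copies of a batch for \(X\) of size \(n\) and gain at most \(1+\delta\), where \(1/(n-1)\le\delta\le1\). Shuffle each copy uniformly at random, and group the elements in the same position. The resulting \(n\) tuples form a batch for \(k\) independent copies of \(X\), with gain at most \(1+\delta\).
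\end{proposition}
\begin{proof}
For a shuffled batch, the operator \(\mathcal{T}\phi(x):=E(\phi(X^{(2)})\mid X^{(1)}=x)\) is self-adjoint and fixes the constants. For centered \(\phi\), we have \(n\var(\phi_{n})=\|\phi\|^{2}+(n-1)\langle\phi,\mathcal{T}\phi\rangle\). So the restriction \(\mathcal{T}_{0}\) of \(\mathcal{T}\) to centered functions has its spectrum in \([-1/(n-1),\delta/(n-1)]\). The operator for the tuples is \(\mathcal{T}^{\otimes k}\). On centered functions, it is a direct sum of copies of \(\mathcal{T}_{0}^{\otimes r}\), with \(1\le r\le k\). For \(r\ge2\), these have norm at most \((n-1)^{-2}\le\delta/(n-1)\). The same variance formula gives the claim.
\end{proof}

\section{One addition per sample}\label{se:one}
This section treats \(X=Y_{1}+\dots+Y_{d}\), where the \(Y_{i}\)'s are independent random elements of \(G\). The product \(AU\) is the case where \(G=\R^{d'}\) and \(Y_{i}\) is \(U_{i}\) times the \(i\)-th column of a \(d'\times d\) matrix \(A\). We use a binary tree, and no rotation.

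\subsection{Splitting the summands}
A continuous \(U_{i}\) cannot be assigned to a single leaf, as it would take only \(n/R^{L}\) values. We therefore write it as a sum of several pieces.

\begin{definition}
Let \(q\ge4\) be a power of four. A random element \(Y\) of \(G\) is \emph{\((q,s)\)-simple} if one of the following holds.
\begin{itemize}
\item[(a)] \(Y\) is a uniformly chosen entry of a list of \(q\) elements of \(G\), with repetitions allowed.
\item[(b)] \(G=\R^{d'}\) and \(Y=(C+\zeta\xi_{1}+\dots+\zeta\xi_{s})a\), for some \(a\in\R^{d'}\) and \(\zeta\ge0\). Here \(C,\xi_{1},\dots,\xi_{s}\) are independent, \(C\) is a uniformly chosen entry of a list of \(q\) reals, and the \(\xi_{r}\)'s are all standard Gaussian or all uniform on \([0,1]\).
\end{itemize}
For \(0<\eta<1\), \(Y\) is \emph{\((q,s,\eta)\)-simple} if its law is \((1-\eta)\nu+\eta\nu'\), where \(\nu\) is the law of a \((q,s)\)-simple element and the \emph{remainder} \(\nu'\) is any probability law.
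\end{definition}

Both properties are preserved when \(q\) is replaced by a larger power of four. If \(U\) is a Gaussian variable, \(Ua\) is \((4,s)\)-simple for every \(s\). Lemma~\ref{le:laws} gives further examples.

\begin{lemma}\label{le:laws}
Fix \(s\) and \(\eta\), and let \(q\ge4\) be a power of four.
\begin{itemize}
\item[(i)] If \(r\) values of \(Y\) have total probability at least \(1-\eta/2\), then \(Y\) is \((q,s,\eta)\)-simple for \(q\ge2r/\eta\).
\item[(ii)] If \(U\) has an almost everywhere continuous density \(p\), then \(Ua\) is \((q,s,\eta)\)-simple for all large \(q\). If \(p\) has total variation at most \(V\) on \(\R\) and \(\Pr(|U|>T)\le\eta/4\), it suffices that \(q\ge16sVT/\eta^{2}+4/\eta\).
\end{itemize}
\end{lemma}
\begin{proof}
Let \(w_{1},\dots,w_{r}\ge0\) have sum at least \(1-\eta/2\), and let \(q\ge2r/\eta\). Then
\begin{equation*}
\sum_{k}\Bigl\lfloor\frac{qw_{k}}{1-\eta}\Bigr\rfloor\ge q(1+\eta/2)-r\ge q.
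\end{equation*}
So there are integers \(m_{k}\ge0\) with sum \(q\) such that \((1-\eta)m_{k}/q\le w_{k}\). Listing the \(k\)-th value \(m_{k}\) times proves (i).

For (ii), let \(B\) be the density of a sum of \(s\) independent uniform variables on \([0,1]\). It is supported on \([0,s]\). The fractional part of the sum is uniform, so \(\sum_{k\in\mathbb{Z}}B(x-k)=1\) almost everywhere. For \(\zeta>0\), let \(w_{k}\) be \(\zeta\) times the infimum of \(p\) on \([k\zeta,(k+s)\zeta]\). Then, almost everywhere,
\begin{equation}\label{eq:spline}
\sum_{k\in\mathbb{Z}}w_{k}\,\zeta^{-1}B(x/\zeta-k)\le p(x).
\end{equation}
Let \(p_{\zeta}\) equal \(w_{k}/\zeta\) on \([k\zeta,(k+1)\zeta)\). Then \(0\le p_{\zeta}\le p\), and \(p_{\zeta}\to p\) at the continuity points of \(p\) as \(\zeta\to0\). Hence \(\sum_{k}w_{k}=\int p_{\zeta}\to1\). For small \(\zeta\), finitely many of the \(w_{k}\)'s thus have sum at least \(1-\eta/2\). Round them as above, and let \(C=k\zeta\) with probability \(m_{k}/q\). By \eqref{eq:spline}, \(p\) is at least \(1-\eta\) times the density of \(C+\zeta\xi_{1}+\dots+\zeta\xi_{s}\), as required.

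If \(p\) has total variation at most \(V\), then \(\int(p-p_{\zeta})\le s\zeta V\). Take \(\zeta=\eta/(4sV)\), and keep the indices \(k\) for which \([k\zeta,(k+1)\zeta)\) meets \([-T,T]\). Their weights sum to at least \(1-\eta/2\), and their number is \(r\le8sVT/\eta+2\).
\end{proof}

Lemma~\ref{le:smooth} shows that averaging over one piece makes any square-integrable function almost constant on the strata of another piece.

\begin{lemma}\label{le:smooth}
Let \(\xi\) and \(\xi'\) be independent, both standard Gaussian or both uniform on \([0,1]\). Let \(q\ge4\) be a power of four. Divide the range of \(\xi\) into \(q\) equiprobable intervals, and let \(I\) be the one that contains \(\xi\). If \(\phi(\xi+\xi')\) is square-integrable and \(u(x):=E(\phi(x+\xi'))\), then
\begin{equation*}
E(\var(u(\xi)\mid I))\le2q^{-1/6}E(\phi(\xi+\xi')^{2}).
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that \(E(\phi(\xi+\xi')^{2})=1\).

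In the uniform case, \(u\) is locally absolutely continuous on \((0,1)\), with \(u'(t)=\phi(t+1)-\phi(t)\). Let \((x_{0},x_{1})\) be one of the intervals, and \(\bar u\) the mean of \(u\) on it. Integrating the inequality \((u(y)-u(x))^{2}\le(y-x)\int_{x}^{y}u'^{2}\) over \(x_{0}<x<y<x_{1}\) gives
\begin{equation*}
\int_{x_{0}}^{x_{1}}(u-\bar u)^{2}\le\frac12\int_{x_{0}}^{x_{1}}(t-x_{0})(x_{1}-t)u'(t)^{2}\,dt.
\end{equation*}
Since \((t-x_{0})(x_{1}-t)\le\min(t,1-t)/q\), the sum over the intervals is at most
\begin{equation*}
\frac1q\int_{0}^{1}\bigl(t\phi(t)^{2}+(1-t)\phi(t+1)^{2}\bigr)dt=\frac1q.
\end{equation*}

In the Gaussian case, \(u\) is the image of \(x\mapsto\phi(\sqrt2x)\) under the Ornstein--Uhlenbeck operator that multiplies the Hermite polynomial of degree \(k\) by \(2^{-k/2}\). Thus \(E(u'(\xi)^{2})\le\max_{k}k2^{-k}=1/2\). By the hypercontractive inequality of \citet{nel}, this operator has norm \(1\) from \(L^{2}\) to \(L^{3}\) of the Gaussian measure. So \(E(|u(\xi)|^{3})\le1\).

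The first \(\sqrt q\) and last \(\sqrt q\) intervals have total probability \(2/\sqrt q\). By H\"older's inequality, they contribute at most \(2^{1/3}q^{-1/6}\). The normal density \(p\) satisfies \(p(x)\ge\sqrt{2/\pi}\Pr(\xi>|x|)\). So \(p\ge\sqrt{2/(\pi q)}\) on each remaining interval, whose length is therefore at most \(\ell:=\sqrt{\pi/(2q)}\). Let \(x_{0}\) be the endpoint of such an interval that is closest to \(0\). As \(q\) is even, \(p\) decreases away from \(x_{0}\) on the interval. By the Cauchy--Schwarz inequality, \(\int(u-u(x_{0}))^{2}p\le\ell^{2}\int u'^{2}p\), both integrals being over the interval. The remaining intervals thus contribute at most \(\pi/(4q)\) in all. Finally, \(2^{1/3}q^{-1/6}+\pi/(4q)\le2q^{-1/6}\) for \(q\ge4\).
\end{proof}

\subsection{Choosing the parameters in terms of \(\delta\)}
We assume that the decompositions of the \(Y_{i}\)'s are given, and that a draw from a remainder costs one vector operation and \(O(1)\) further time. In Lemma~\ref{le:laws}, the remainder is discrete when \(Y\) is, and is supported on a line when \(Y=Ua\).

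\begin{theorem}\label{th:main}
Let \(\delta\in(0,1]\), and let \(R\) be the power of two in \([8/\delta,16/\delta)\). Set \(s=2\log_{2}R\) and \(\eta=\delta/(8d^{2})\). Assume that \(Y_{1},\dots,Y_{d}\) are independent and \((q_{0},s,\eta)\)-simple. Then \(X=Y_{1}+\dots+Y_{d}\) has a batch of size
\begin{equation*}
n\le(2dq_{0}/\delta)^{O(\log(2/\delta))},
\end{equation*}
with gain at most \(1+\delta\), that can be generated with at most \((1+\delta)n\) vector operations and \(O(n)\) other operations in expectation. The constants behind the \(O\) notation are absolute.
\end{theorem}
\begin{proof}
Assume first that the \(Y_{i}\)'s are \((q_{0},s)\)-simple. A summand of type (a) is a single piece. A summand of type (b) consists of the pieces \(Ca,\zeta\xi_{1}a,\dots,\zeta\xi_{s}a\). There are \(D\le(s+1)d\) independent pieces in all. Let \(K=2\), and let \(L\) be the least integer with \(R^{L}\ge8D/\delta\). Let \(q\) be the least power of four, and then \(n\) the least power of two, such that
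\begin{equation}\label{eq:choice}
q\ge\max\bigl(q_{0},(6ds^{2}R^{L}/\delta)^{6}\bigr),\qquad n\ge\frac{8s}{\delta}(Dq)^{2s}R^{2L}.
\end{equation}
As \(R^{L}\le128D/\delta^{2}\), the size \(n\) is as claimed. Write each piece as \(h_{l}(Z_{l})\). For a piece drawn from a list, take \(h_{l}\) constant on the strata. For a piece \(\zeta\xi_{r}a\), obtain \(\xi_{r}\) by applying its quantile function to \(Z_{l}\). Then run TRDR.

We have \(RK^{1-s}=K/R\le\delta/4\), \(\beta\le\delta/(8s)\) and \(R^{2L}/n\le\delta/8\). So \eqref{eq:param} holds, and
\begin{equation*}
\Gamma\le\frac{1+\delta/3+\delta/8}{1-\delta/8}\le1+\frac{2\delta}{3}.
\end{equation*}
By \eqref{eq:cost}, the run uses at most \((1+\delta/3+\delta/4)n\) vector operations. The time \eqref{eq:setup} is \(O(\sqrt n\,m^{3})=O(n)\), and the remaining index and scalar operations take \(O(n)\) time.

Let \(f(z):=g(\sum_{l}h_{l}(z_{l}))-E(g(X))\). We bound \(\Sigma_{*}\). Consider an \(\alpha\) that contributes a nonzero term, and an index \(l\) with \(\alpha_{l}=*\). The function \(f\) depends on list pieces only through their strata. So \(l\) is one of the \(s\) pieces \(\zeta\xi_{r}a\) of some \(Y_{i}\). Since \(|\alpha|<s\), another of these \(s\) pieces, say \(l'\), has \(\alpha_{l'}=0\).

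There are at most \(ds^{2}\) such pairs \((l,l')\). Fix one. The sum of \(\|f_{\alpha}\|^{2}\) over all \(\alpha\) with \(\alpha_{l}=*\) and \(\alpha_{l'}=0\) is the squared norm of the function obtained from \(f\) by averaging over \(z_{l'}\) and then projecting on \(\mathcal{E}_{*}\) in \(z_{l}\). When the other arguments are fixed, \(f\) has the form \(\phi(\xi+\xi')\). Applying Lemma~\ref{le:smooth} and integrating over these arguments bounds the squared norm by \(2q^{-1/6}\Sigma\). By \eqref{eq:choice},
\begin{equation*}
R^{L}\Sigma_{*}\le2ds^{2}R^{L}q^{-1/6}\Sigma\le\delta\Sigma/3.
\end{equation*}
Theorem~\ref{th:variance} now shows that the gain is at most \(1+\delta\).

In the general case, let \(X'\) be the sum of independent draws from the simple parts of the laws of the \(Y_{i}\)'s. Let \(\varpi:=1-(1-\eta)^{d}\le\delta/(8d)\). The law of \(X\) is a mixture of the law of \(X'\), with weight \(1-\varpi\), and of a law \(\nu''\), with weight \(\varpi\). Here \(\nu''\) is the law of the sum given that at least one term is drawn from its remainder. Generate a batch for \(X'\) as above. Then replace each element, independently with probability \(\varpi\), by a fresh draw from \(\nu''\). This gives a batch for \(X\).

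A fresh draw uses at most \(2d\) vector operations and \(O(sd)\) other operations. The replacements thus add, in expectation, at most \(\delta n/4\) vector operations and \(O(\delta sn)=O(n)\) other operations. The totals are within the stated bounds.

The replacements multiply the covariance between any two distinct terms of the average by \((1-\varpi)^{2}\). Let \(g'_{n}\) be the average before replacement, and \(\Sigma':=\var(g(X'))\). By the law of total variance, \((1-\varpi)\Sigma'\le\Sigma\). Hence
\begin{equation*}
n\var(g_{n})=\Sigma+(1-\varpi)^{2}\bigl(n\var(g'_{n})-\Sigma'\bigr)\le\Sigma+\delta(1-\varpi)^{2}\Sigma'\le(1+\delta)\Sigma.\qedhere
\end{equation*}
\end{proof}

For Gaussian vectors, \(q_{0}=4\) and no replacement is needed. Moreover, \(n\ge d^{3}\) by \eqref{eq:choice}, so that calculating \(A\) takes \(O(n)\) time. This gives Corollary~\ref{co:gauss}.

\begin{corollary}\label{co:gauss}
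For any \(\delta\in(0,1]\) and any \(d\times d\) positive semi-definite matrix \(M\), there is a batch for \(N(0,M)\) of size at most \((2d/\delta)^{O(\log(2/\delta))}\), with gain at most \(1+\delta\), that can be generated from \(M\) in expected time \((1+\delta)d+O(1)\) per sample.
\end{corollary}

By Lemma~\ref{le:laws}, Theorem~\ref{th:main} applies to \(AU\) whenever each \(U_{i}\) is discrete or has an almost everywhere continuous density. For fixed \(\delta\), the batch size is polynomial in \(d\) if each \(U_{i}\) either takes polynomially many values, or has a density whose total variation times \(E(|U_{i}|)\) is polynomially bounded. We do not treat laws that have both atoms and a continuous part.

\section{Lower bounds}\label{se:lower}
\subsection{The cost per sample}
Consider a batch for \(X\) of size \(n\) and gain at most \(\Gamma\), and a partition of the range of \(X\) into \(r\) equiprobable sets. Let \(w_{k}\) be the fraction of the batch in the \(k\)-th set, and \(\mathcal{N}\) the number of sets with \(w_{k}>0\). Applying the gain bound to the indicators of the sets gives \(E(\sum_{k}w_{k}^{2})\le1/r+\Gamma/n\). As \(\sum_{k}w_{k}^{2}\ge1/\mathcal{N}\), Jensen's inequality yields
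\begin{equation}\label{eq:distinct}
E(\mathcal{N})\ge\frac{1}{1/r+\Gamma/n}.
\end{equation}

\begin{proposition}\label{pr:one}
Let \(X\) be a random vector without atoms. Generating a batch for \(X\) of size \(n\) and gain at most \(\Gamma\), by vector operations from finitely many fixed vectors, requires at least \(n/\Gamma\) such operations in expectation.
\end{proposition}
\begin{proof}
Letting \(r\to\infty\) in \eqref{eq:distinct} shows that the batch contains at least \(n/\Gamma\) distinct vectors in expectation. Almost surely none of them is a fixed vector, so each is the result of its own operation.
\end{proof}

Thus cost per sample times gain is at least \(1\), and Theorem~\ref{th:main} shows that its infimum is exactly \(1\). Inequality \eqref{eq:distinct} also shows that the theorem has no analogue for ordered products, such as compositions of the random maps that drive a Markov chain.

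\begin{proposition}
Let \(X\) be the word \(Y_{1}\cdots Y_{d}\), where the \(Y_{i}\)'s are independent and uniform on disjoint pairs of letters. For \(n\ge4\), building a batch of size \(n\) and gain at most \(\Gamma\) from the letters requires at least \(\lfloor d/\lceil\log_{2}n\rceil\rfloor\,n/(1+\Gamma)\) concatenations in expectation.
\end{proposition}
\begin{proof}
Take \(\lfloor d/\lceil\log_{2}n\rceil\rfloor\) disjoint windows of \(\lceil\log_{2}n\rceil\) consecutive positions. By \eqref{eq:distinct}, the batch shows at least \(n/(1+\Gamma)\) distinct subwords in each window, in expectation. Trace such a subword back from an output to a concatenation whose result contains it, while neither operand does. The junction of the operands lies inside the window. So the concatenation determines both the window and the subword.
\end{proof}

\subsection{The batch size}
In a general semigroup, addition is the only available operation. Theorem~\ref{th:lower} relates cost, gain and batch size in that setting. Its proof bounds how often a partial sum can be reused, a standard approach to additive circuits \citep{js}.

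\begin{theorem}\label{th:lower}
Let \(Y_{1},\dots,Y_{d}\) be independent, with \(Y_{i}\) uniform on the unit vectors of indices \(2i-1\) and \(2i\) in \(\R^{2d}\). Assume that a batch for their sum, of size \(n\) and gain at most \(1+\delta\), where \(\delta\ge0\), is calculated from the unit vectors by additions alone. If the expected number of additions is at most \(cn\), then, for every integer \(k\ge1\),
\begin{equation}\label{eq:tradeoff}
\delta+n(k/d)^{k}\ge2^{-(8c+3)k}.
\end{equation}
\end{theorem}
\begin{proof}
Let \(\Delta\) be the left-hand side of \eqref{eq:tradeoff}. Encode the \(j\)-th sample by \(\sigma^{(j)}\in\{-1,1\}^{d}\), and let \(t_{ij}\) be the inner product of \(\sigma^{(i)}\) and \(\sigma^{(j)}\), divided by \(d\). For \(S\subseteq\{1,\dots,d\}\), write \(\sigma_{S}:=\prod_{l\in S}\sigma_{l}\). Expanding the power gives \(t_{ij}^{2k}=\sum_{S}c_{S}\sigma^{(i)}_{S}\sigma^{(j)}_{S}\), where the constants \(c_{S}\) are non-negative and sum to \(1\). The constant \(c_{\emptyset}\) is the \(2k\)-th moment of an average of \(d\) independent uniform signs. Thus \(c_{\emptyset}\le(2k-1)!!/d^{k}\le(k/d)^{k}\). For \(S\ne\emptyset\), the gain bound gives \(E((\sum_{j}\sigma_{S}^{(j)})^{2})\le(1+\delta)n\). As \(t_{ii}=1\), it follows that
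\begin{equation*}
E\Bigl(\sum_{i\ne j}t_{ij}^{2k}\Bigr)\le n\Delta.
\end{equation*}
Let \(\vartheta:=(2\Delta)^{1/(2k)}\). Call sample \(i\) \emph{good} if \(|t_{ij}|\le\vartheta\) for all \(j\ne i\). Every other sample contributes at least \(2\Delta\) to the last sum. So the expected number of good samples is at least \(n/2\).

Unfold the calculation of a sample into a binary tree with \(d\) leaves. An addition occurs at most once in this tree, since no unit vector occurs twice in the sample. Define the weight of an addition as the number of unit vectors in its result. If an addition of weight \(w\) occurs in the trees of \(r\) good samples, their sign vectors agree on \(w\) coordinates. The squared norm of the sum of these sign vectors is then at least \(r^{2}w\), and at most \(rd+r^{2}\vartheta d\). Hence
\begin{equation}\label{eq:reuse}
rw\le2d\quad\text{whenever}\quad w>w_{0}:=2\vartheta d.
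\end{equation}

Let \(\psi(w):=w\max(0,\log_{2}(w/w_{0}))\). As \(\vartheta\ge d^{-1/2}\), we have \(w_{0}\ge1\) and \(\psi(1)=0\). Consider an addition of weight \(w\) whose operands have weights \(w'\) and \(w''\). The increment \(\psi(w)-\psi(w')-\psi(w'')\) is zero if \(w\le w_{0}\). Otherwise it is at most
\begin{equation*}
w'\log_{2}(w/w')+w''\log_{2}(w/w'')\le w.
\end{equation*}
In the tree of a sample, the increments sum to \(\psi(d)\ge d\log_{2}(1/(2\vartheta))\). By \eqref{eq:reuse}, each addition contributes at most \(2d\) to the total over the good samples. Taking expectations gives \(n\psi(d)/2\le2dcn\), and so \(\vartheta\ge2^{-4c-1}\). Thus \(\Delta=\vartheta^{2k}/2\ge2^{-(8c+3)k}\).
\end{proof}

For these summands, Theorem~\ref{th:main} applies with \(q_{0}=4\), and its algorithm uses additions only, with \(c\le2\). Conversely, take \(c=2\) and \(k=\lfloor\log_{2}(1/(2\delta))/19\rfloor\), where \(\delta>0\) is small enough that \(k\ge1\). Then \eqref{eq:tradeoff} gives \(n\ge\frac12(2^{-19}d/k)^{k}\). For fixed small \(\delta\) and large \(d\), the least batch size that allows gain \(1+\delta\) with at most two additions per sample is therefore \(d^{\Theta(\log(1/\delta))}\).

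The slack \(\delta\) is also necessary in this setting. If \(\delta=0\) and \(n\le d^{k-1}\) for a fixed \(k\), then \eqref{eq:tradeoff} gives \(c=\Omega(\log d)\). In particular, pairwise independent batches of polynomial size need at least order \(\log d\) additions per sample. We do not know whether these two lower bounds remain valid when subtractions and scalar multiplications are allowed.

\section{Examples}
\subsection{A Basket option}
Consider the Basket call studied in \citet[Subsection 4.3]{k23}. It has maturity \(t\), and is written on the average of \(d\) log-normal stocks with unit initial prices and bounded volatilities \(\sigma_{1},\dots,\sigma_{d}\). Its price is \(E(g(X))\), where \(X\sim N(0,M)\), \(M\) is the correlation matrix of the log-returns, and
\begin{equation*}
0\le g(x)\le\frac1d\sum_{i=1}^{d}\exp\bigl(\sigma_{i}\sqrt t\,x_{i}-\sigma_{i}^{2}t/2\bigr).
\end{equation*}
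By Jensen's inequality, \(\Sigma\le\max_{i}\exp(\sigma_{i}^{2}t)=O(1)\). Corollary~\ref{co:time} gives \(\tau_{TRDR}(\epsilon)=O(d^{3}+d\epsilon^{-2})\) for every correlation matrix. \citet{k23} obtains this time when \(\lambda_{i}=O(i^{\gamma}\lambda_{1})\) with \(\gamma<-2\). Our bound holds equally for digital options, whose payoffs are discontinuous. For a payoff with \(k\) monitoring dates and variance \(\Sigma\), computable from the path in \(O(kd)\) time, Proposition~\ref{pr:paths} gives time \(O(kd^{3}+kd\Sigma\epsilon^{-2})\).

\subsection{Network reliability}
Consider a graph with \(v\) vertices and \(d\) edges that fail independently, with arbitrary probabilities. The partitions of the vertex set form a commutative semigroup under the join operation, which takes \(O(v)\) time. Let \(Y_{i}\) be the partition that merges only the endpoints of edge \(i\) if this edge works, and the partition into singletons otherwise. The join of the \(Y_{i}\)'s is the partition into connected components. Each \(Y_{i}\) takes at most two values, so Lemma~\ref{le:laws} and Theorem~\ref{th:main} apply, with batches of polynomial size for fixed \(\delta\). The expectation of any function of the components can thus be estimated without bias, with at most \(1+\delta\) times the Monte Carlo variance, at a simulation cost of \(O(v)\) per sample, whatever the number of edges.

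\end{document}
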